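# Learning Chain-of-Thought from Final-Answer Rewards Alone: One Repeated Example Removes the Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Training guarantees for Chain-of-Thought (CoT) usually assume that every reasoning step is labeled. When only the final answer is rewarded, existing analyses find that gradients vanish exponentially in the number of steps $K$, and they obtain efficient training by adding short problems. We show that short problems are unnecessary. We train softmax attention on $K$-step compositions of random permutations by plain REINFORCE, from zero initialization, with one reward bit per prompt. Let $\alpha$ be the expected fraction of context examples that share the query's input, among $M$ possible inputs. With balanced examples, $\alpha=1/M$ and training takes exponentially many episodes. If one input is repeated so that $\alpha>1/M$, then all $K$ steps are learned in a number of episodes polynomial in $K$, the prompt length and $(\alpha-1/M)^{-1}$. This holds even when every step has its own attention matrix. The trained model no longer needs the imbalance, and it solves new tasks from balanced or partly erroneous examples. For shared weights, we also give a criterion for arbitrary distributions of inputs and queries that separates fast learning from permanent failure of gradient flow.

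## 1 Introduction

Chain-of-Thought prompting (Wei et al., 2022) shows a model several worked examples and lets it solve a query one step at a time. Li et al. (2025) studied how a softmax Transformer acquires this ability on compositions $f_K\circ\cdots\circ f_1$ when the correct next step is always supplied as a label. Their bounds depend on the fraction $\alpha$ of context examples that share the query's input, and a larger $\alpha$ gives a polynomial speedup.

Reasoning models are also trained with rewards that only check the final answer (DeepSeek-AI, 2025). This is much harder to explain. An untrained model loses the correct chain within a few steps, so its reward says almost nothing about its early decisions. Ran-Milo et al. (2026) and Huang et al. (2026) prove exponential barriers of this kind, and both overcome them by including problems that need only a few steps. This leaves the following question.

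<p align="center"><i>Can a Transformer learn a long chain of thought from scratch if it sees only long problems and is told only whether its final answer is right?</i></p>

We show that it can, and that $\alpha$ is the deciding quantity. Under final-answer rewards, a slight change in $\alpha$ separates polynomial from exponential training time.

### 1.1 Major Contributions

1. **Polynomial training without step labels or short problems.** REINFORCE with a constant step size and one rollout per update learns all $K$ steps from polynomially many episodes (Theorem 1). The $K$ attention matrices may be unrelated parameters, and all of their entries are trained simultaneously. One duplicated example per prompt suffices. The result transfers to testing prompts without the duplicate (Theorem 2).

2. **An exponential lower bound without the repetition.** The same algorithm needs exponentially many episodes when $\alpha=1/M$. For balanced prompts and unshared weights, no choice of step size, batch size or momentum helps (Theorem 3).

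3. **A criterion for general prompts.** For shared weights and long chains, the sign of one explicit function of the example frequencies governs gradient flow (Theorem 4). If examples and query are drawn independently from a common, randomly renamed distribution, learning succeeds whenever that distribution is not uniform on its support.

### 1.2 Related Works

**Training with intermediate labels.** We take the task and prompt format from Li et al. (2025). Kim and Suzuki (2025) and Wen et al. (2025) analyze CoT training for parity. Wang, Dong and Lei (2026) study voting over erroneous demonstrations at inference time, and the counting step of our Theorem 2 is of that standard kind.

**Training with final answers.** The closest works are Ran-Milo et al. (2026), who analyze gradient flow for linear attention on graph traversal, and Huang et al. (2026), who analyze policy gradient for state tracking. Their positive results for long chains use short instances. Wang et al. (2025) prove a statistical query lower bound for composing $K$ permutations and learn the task from easy-to-hard data. Barzilai et al. (2026) relate learnability to the advantage that a correct intermediate step confers. In our unshared model, that advantage is exactly zero at initialization for every step except the last.

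**Asymmetry and policy optimization.** Biased inputs are known to help with parities and related targets (Daniely and Malach, 2020; Cornacchia et al., 2025). Repeated context items promote in-context learning (Chan et al., 2022), and power-law skill frequencies help composition (Wang, Dang, Lee and Lyu, 2026). We share the general idea that asymmetry creates gradient signal. Our contribution is to prove that this signal survives $K$ sampled attention steps. Gradient domination for tabular policies (Mei et al., 2020; Agarwal et al., 2021) does not apply here, because the policy cannot observe whether it is on the correct chain. Even with full observation, softmax policy gradient can take exponential time (G. Li et al., 2023).

## 2 Problem Formulation

There are $M\ge3$ orthonormal patterns, which we identify with the standard basis of $\mathbb R^M$ and with $[M]$. A task is $f=f_K\circ\cdots\circ f_1$ with $f_k:[M]\to[M]$. The correct reasoning for a query is $z_0=x_{query}$ and $z_k=f_k(z_{k-1})$.

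### 2.1 Training from Final-Answer Rewards

**Prompt.** A prompt $P$ contains the query and $l$ examples $(y_{i,0},\dots,y_{i,K})$. Each example is stored as $K$ columns $(y_{i,k-1};y_{i,k})$. A column carries its step $k$ but not its example index $i$, so the model must link consecutive steps by their content.

**Learning model.** Given the current pattern $v$, step $k$ attends to the columns of step $k$:

$$
F_k(W;P,v)=\sum_{i=1}^{l}y_{i,k}\,\frac{\exp(y_{i,k-1}^\top W_kv)}{\sum_{j=1}^l\exp(y_{j,k-1}^\top W_kv)},\qquad W_k\in\mathbb R^{M\times M}.\tag{1}
$$

In the **tied** model, $W_1=\dots=W_K$ is one trainable matrix. In the **untied** model, the $K$ matrices are trained separately. As in Li et al. (2025), the key and query matrices are merged and the value matrix is fixed. Unlike them, we build in the restriction to step $k$ and use only the input half of a column as its key.

**Training problem.** The output (1) is a probability vector. A rollout starts from $v_0=x_{query}$ and samples $v_k\sim F_k(W;P,v_{k-1})$. The objective is

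$$
R(W)=\Pr(v_K=z_K),
$$

where the probability is over the task, the prompt and the rollout.

### 2.2 Training Algorithm

Each episode draws a new task, a new prompt and one rollout. It then applies REINFORCE (Williams, 1992):

$$
W^{(t+1)}=W^{(t)}+\eta G^{(t)},\qquad G^{(t)}=\mathbb 1[v_K=z_K]\sum_{k=1}^K\nabla_W\log\big(v_k^\top F_k(W^{(t)};P,v_{k-1})\big).\tag{2}
$$

Norms of parameters and gradients are Frobenius norms.

### 2.3 Chain-of-Thought Inference

At test time we decode greedily, so $v_k$ is the index of the largest coordinate of $F_k(W;P,v_{k-1})$. Write $W_k[x,q]$ for the score of key $x$ under query $q$, and define

$$
s_k(x\mid q)=\frac{e^{W_k[x,q]}}{\sum_{y}e^{W_k[y,q]}},\qquad \operatorname{err}(W)=\max_{k,q}\big(1-s_k(q\mid q)\big).
$$

The **attention error** $\operatorname{err}(W)$ does not depend on any prompt distribution. It is small exactly when every step, on every pattern, selects the matching key.

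## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Matching is rewarded even after the query is forgotten.** A model that tends to select matching keys stays longer on frequently demonstrated chains. If those chains are slightly more likely to be correct, matching raises the reward at every horizon.

**P2. This signal reaches every step.** Steps that have stopped improving attenuate the gradient of earlier steps. Their combined attenuation is only polynomial in $K$.

**P3. The imbalance is needed only during training.** Frequencies alone cannot give a reward near one. The model continues to improve until it follows the query's own chain.

### 3.2 The Formulation of Data and Tasks

**Training tasks and prompts.** The maps $f_1,\dots,f_K$ are independent uniform permutations, and the $l_{tr}$ training examples are correct. Fix integers $c_1\ge c_0\ge1$ and let $\kappa=c_1/c_0$. One uniformly chosen **frequent** pattern is the input of $c_1$ examples. Every other pattern is the input of $c_0$ examples. With probability $\gamma$ the query is the frequent pattern, and otherwise it is uniform on $[M]$. These choices are independent of the task.

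The expected fraction of examples that share the query's input is

$$
\alpha=\frac1M+\gamma\Big(\frac{\kappa}{\kappa+M-1}-\frac1M\Big).
$$

Thus $\alpha>1/M$ exactly when $\gamma>0$ and $\kappa>1$. We call the prompts **balanced** if $\kappa=1$.

**Example 1.** List each of the $M$ chains once and duplicate a random one. Take as the query the input of a random one of these $M+1$ examples. Then $\kappa=2$, $\gamma=1/(M+1)$ and $\alpha-1/M=\Theta(M^{-2})$. A rule that ignores the query has accuracy at most $2/(M+1)$.

**Testing tasks and prompts.** A testing task consists of arbitrary maps $f_k:[M]\to[M]$. Its $l_{ts}$ examples are i.i.d. and may be wrong. Following Li et al. (2025), step $k$ of an example follows a transition matrix $A_k$ with primacy $\rho\in(0,1]$. This means $A_k(x,j)\le(1-\rho)A_k(x,f_k(x))$ for all $j\ne f_k(x)$. For a given query, let

$$
\chi=\min_{k}\Pr(y_{i,k-1}=z_{k-1},\ y_{i,k}=z_k).
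$$

### 3.3 The Sample Complexity of Training

**Theorem 1 (Training).** *There is an absolute constant $C$ such that the following holds for both the tied and the untied model. Let $\alpha>1/M$, $\epsilon\in(0,1)$ and*

$$
N=\frac{K\,l_{tr}}{(\alpha-1/M)\,\epsilon}.
$$

*Suppose that (i) $\|W^{(0)}\|\le N^{-C}$, (ii) $\eta T\ge N^{C}$, and (iii) $\eta^2T\le N^{-C}$. Then, with probability at least $1-\epsilon$, the last iterate of (2) satisfies*

$$
\operatorname{err}(W^{(T)})\le\frac{\epsilon}{\kappa K}\qquad\text{and}\qquad R(W^{(T)})\ge1-\epsilon .
$$

For instance, one can take $W^{(0)}=0$, $\eta=N^{-2C}$ and $T=N^{3C}$. In Example 1 this is $\operatorname{poly}(K,M,1/\epsilon)$ episodes.

**Remark 1.** The algorithm has no initial preference for matching keys. If the keys of step $k$ are encoded by an unknown permutation, the rows of $W_k$ are permuted and nothing else changes. The untied model therefore recovers $K$ hidden permutations. With balanced prompts and unordered columns, this is the composition task that Wang et al. (2025) prove hard for statistical query algorithms.

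### 3.4 CoT Generalization Guarantee

**Theorem 2 (CoT generalization).** *Fix a testing task and a query. Suppose that*

$$
l_{ts}\ge\frac{4}{\chi\rho^2}\log\frac{KM}{\delta}\qquad\text{and}\qquad\operatorname{err}(W)<\frac1{l_{ts}+1}.
$$

*Then greedy decoding gives $v_k=z_k$ for all $k$ with probability at least $1-\delta$.*

Theorem 1 supplies the second condition. The query's chain may be the rarest one in the testing prompt, and no testing example has to be entirely correct.

### 3.5 Comparison with Uninformative Frequencies

The *record* of an episode is $(v_0,x_1,v_1,\dots,x_K,v_K)$, where $x_k=f_k^{-1}(v_k)$ is the key selected at step $k$. Consider a rule that computes the next weights from $W^{(0)}$ and the past records and rewards, using one rollout per prompt. Call it **label-blind** if the following holds for all permutations $\pi_1,\dots,\pi_K$: applying $\pi_k$ to every recorded $x_k$ and to the rows of $W_k^{(0)}$ permutes the rows of the output $W_k$ by $\pi_k$.

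On balanced prompts, (2) is label-blind for the untied model. It remains so with arbitrary step sizes, minibatches, reward-average baselines, momentum, Adam or entropy bonuses.

**Theorem 3 (Exponential barrier).** *Let $\alpha=1/M$.*

*Case A. Run (2) on either model from $W^{(0)}=0$, with $\eta T\le4^K/(32K)$. With probability at least $1-128K^2\eta^2T$, we have $R(W^{(t)})\le 1/M+4^{-K}$ for all $t\le T$.*

*Case B. Suppose that the prompts are balanced, the model is untied, and the entries of $W^{(0)}$ are i.i.d. (possibly all zero). After $T$ episodes, every label-blind rule satisfies*

$$
\mathbb E\,R(W^{(T)})\le\frac1M+(T+1)\Big(\frac2M\Big)^K .
$$

**Remark 2.** For the untied model, deleting the duplicate in Example 1 raises the cost of training from $\operatorname{poly}(K,M)$ to $\Omega((M/2)^K)$ episodes.

### 3.6 General Prompt Distributions

Keep the same random tasks and correct examples. Now let the $l_{tr}$ inputs and the query have any joint law that is independent of the task and invariant under renaming the patterns. Let $a_j$ be the fraction of examples with input $j$, and put $a_*=a_{x_{query}}$. Define

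$$
\Gamma(w)=\mathbb E\,\frac{w^2a_*(a_*-\|a\|^2)}{\big(1+(w-1)\|a\|^2\big)^2},\qquad\Gamma_0=\inf_{w\ge1}\Gamma(w).
$$

Neither quantity depends on $K$.

**Theorem 4 (General criterion).** *Train the tied model by the gradient flow $\dot W=\nabla R(W)$ from $W(0)=0$.*

*Case A. If $\Gamma_0>0$ and $K\ge5l_{tr}^4/\Gamma_0$, then $\operatorname{err}(W(t))\le 2M^2/(\Gamma_0t)$ for all $t>0$.*

*Case B. If $\Gamma_0<0$, there is $c>0$ such that, for all sufficiently large $K$, $\operatorname{err}(W(t))\ge c$ for all $t$.*

*Moreover, $\Gamma_0>0$ in each of the following situations.*

*(a) The query is the input of a uniformly chosen example, and with positive probability the nonzero $a_j$ are not all equal.*

*(b) We have $l_{tr}\ge3$. The inputs and the query are drawn i.i.d. from a distribution that is not uniform on its support, and the patterns are then renamed uniformly at random.*

In Case A the attention error decreases at a rate independent of the number of reasoning steps.

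## 4 The Mechanism and the Proof Sketch

### 4.1 Matching First Amplifies Frequencies and Then Follows the Query

Suppose that $W_k=\beta I$ with $\beta\geq0$, and put $w=e^\beta$. At each step the rollout either stays on its current chain or draws a new chain with the frequencies $a$. After many steps it forgets the query and occupies chain $j$ with probability proportional to

$$
a_j\big(1+(w-1)a_j\big).
$$

As $w$ grows, these weights move from $a_j$ toward $a_j^2$. Better matching therefore favors frequent chains, by an amount that does not decay with $K$. Once $w$ is large enough, the rollout no longer forgets the query.

The untied model poses a further difficulty. A step with an unreliable input should not match perfectly, since leaving a wrong chain can help. It settles at a finite weight and passes only a fraction $\lambda_k<1$ of the gradient backward. A product of $K$ such fractions could be exponentially small. The following proposition excludes this. Let $\mathcal C$ be the cone of matrices with $W[q,q]\ge W[x,q]$ for all $x,q$. It contains zero.

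**Proposition 1.** *Let $\alpha>1/M$. In either model, if every $W_k\in\mathcal C$, then*

$$
\|\nabla R(W)\|\ge\frac{\gamma(\kappa-1)}{2\cdot10^4\,K^8\kappa^{12}M^5}\operatorname{err}(W).
$$

### 4.2 An Overview of the Proof

Lemma 1 expresses the reward through a few scalars per step, without assuming any symmetry of the weights. Lemma 2 bounds these scalars on $\mathcal C$.

The main step is Lemma 3. It constructs a potential $\Phi_k$ such that every nearly stationary step satisfies

$$
\lambda_k\ge\big(1-O(1/K)\big)\,(\Phi_k/\Phi_{k-1})^6 .
$$

A step can therefore attenuate the gradient substantially only by reducing the potential. The product telescopes, and the potential has a polynomial range. This gives Proposition 1.

Sampling noise can move the iterates outside $\mathcal C$, where a negative $\lambda_k$ can reverse the gradients of earlier steps. Lemma 4 shows that the total drift still points toward $\mathcal C$. A stopping-time argument then gives Theorem 1.

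## 5 Conclusion, Limitations, and Future Works

In the model studied here, the exponential barrier for final-answer rewards depends on a symmetry of the prompts. A small correlation between the query and the example frequencies lets plain policy gradient learn arbitrarily long reasoning in polynomial time.

Several limitations remain. Step alignment and values are fixed, and a trainable output temperature would offer another way to exploit frequencies. Training examples are correct, and testing uses the same patterns as training. The exponent in Theorem 1 is large and not optimized, and we report no experiments. Theorem 4 concerns tied gradient flow and does not decide the boundary case $\Gamma_0=0$. Extending it to untied stochastic training, and learning the step alignment from the same reward, remain open.

# APPENDIX

## A Preliminaries

Put $n=M-1$, $b=\kappa-1$ and $m_{\min}=\kappa/(\kappa+n)\ge1/M$. Formulas for the tied model are read at $W_1=\dots=W_K$, and its gradient is the sum of the $K$ partial gradients.

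When $\alpha>1/M$, each of $K,M,\kappa,1/b,1/\gamma,1/\epsilon$ is at most $N$, and $N\ge3$. We write $O^*(x)$ for a quantity of magnitude at most $N^{c}x$, where $c$ is an absolute constant.

The log-probability of a rollout is a sum of $K$ log-softmax terms. Each has gradient norm at most $\sqrt2$ and Hessian operator norm at most $1$. Hence

$$
\mathbb E[G^{(t)}\mid W^{(t)}]=\nabla R(W^{(t)}),\qquad\|G^{(t)}\|\le\sqrt2K,\qquad\|\nabla^2R\|_{op}\le3K^2.\tag{3}
$$

For a single matrix and a query $q$, abbreviate $s_x=s(x\mid q)$ and $D_x=1+bs_x\in[1,\kappa]$. With expectations over uniformly random distinct $q,x,y$, define

$$
p=n\,\mathbb E\frac{s_x}{D_q},\qquad r=\kappa\,\mathbb E\frac{s_x}{D_x},\qquad\vartheta=\frac{nr}\kappa,
$$

$$
\lambda=1-p-r=\kappa\,\mathbb E\frac{s_q-s_x}{D_qD_x},\qquad\lambda^\circ=\mathbb E\frac{s_q-s_y}{D_x}.
$$

A subscript $k$ means evaluation at $W_k$. Set

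$$
m_0=1,\qquad m_k=\lambda_km_{k-1}+r_k,\qquad\Lambda_k=\prod_{j>k}\lambda_j,\qquad\Lambda^\circ_k=\prod_{j>k}\lambda_j^\circ .
$$

**Lemma 1 (Reward formula).** *For all $W$,*

$$
R(W)=\gamma\,m_K+\frac{1-\gamma}M\big(1+\Lambda_0+(M-2)\Lambda_0^\circ\big).\tag{4}
$$

*The functions $p,r,\lambda,\lambda^\circ$ take values in $[-1,1]$, are $1$-Lipschitz, and have Hessians bounded by an absolute constant. Also, $m_k\in[0,1]$.*

For $x\ne q$, define the directional derivative

$$
\partial_{q,x}=\frac{s_x}{s_q}\frac{\partial}{\partial W[q,q]}-\frac{\partial}{\partial W[x,q]}.
$$

It raises $s_q$ and lowers $s_x$, both at rate $s_x$, and changes no other probability. On $\mathcal C$ its direction has norm at most $\sqrt2$. We write $\partial_{k,q,x}$ when it acts on $W_k$.

**Lemma 2 (Bounds on the cone).** *For a matrix in $\mathcal C$:*

*(a) $0\le\lambda/\kappa^2\le\lambda^\circ\le\lambda$.*

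*(b) $p\le\vartheta\le(1+b\lambda)p$. Consequently, $1-\lambda\le2\kappa^2p$ and $\bar m:=r/(p+r)\ge m_{\min}$.*

*(c) $\partial_{q,x}\lambda\ge0$ and $\partial_{q,x}\lambda^\circ\ge0$.*

*(d) If every $W_k\in\mathcal C$, then $m_k\ge m_{\min}$ for all $k$, and*

$$
1-m_K\ge\frac{\operatorname{err}(W)}{2\kappa^3M},\qquad\gamma(1-m_K)\le1-R(W)\le\kappa K\operatorname{err}(W).
$$

*The last inequality holds for all $W$.*

For $b>0$, define

$$
\Psi(m)=\frac{\kappa^2(1-m)}{nm}-1,\qquad\psi_0=\frac b{2K\kappa},\qquad\Phi=\max\{\Psi,\psi_0\},\qquad h_0=\frac{\psi_0}{12K\kappa^2M^2}.
$$

The function $\Psi$ is convex and decreasing, and $\Psi(m_{\min})=b$. Thus $\psi_0\le\Phi\le b$ on $[m_{\min},1]$.

**Lemma 3 (One step).** *Let $b>0$. Take a matrix in $\mathcal C$ and a fixed $m\in[m_{\min},1]$. Put $m'=\lambda m+r$ and $h=\sum_q\sum_{x\ne q}(\partial_{q,x}m')_+$.*

*(a) We have $h\ge\sum_q\sum_{x\ne q}\partial_{q,x}m'\ge m-m'+bmp^2$.*

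*(b) If $h\le h_0$, then*

$$
\lambda\ge\Big(1-\frac1{2K}\Big)e^{-1/(2K)}\Big(\frac{\Phi(m')}{\Phi(m)}\Big)^6 .
$$

To measure violations of the cone constraints, let

$$
\nu_{k,q,x}=(W_k[x,q]-W_k[q,q])_+,\qquad\nu_k=\sum_{q,x}\nu_{k,q,x},\qquad\nu=\sum_k\nu_k,\qquad V=\sum_{k,q,x}\nu_{k,q,x}^2 .
$$

Let $\widetilde W$ be obtained by lowering each entry $W_k[x,q]$ by $\nu_{k,q,x}$. Then $\widetilde W_k\in\mathcal C$ and $\|W_k-\widetilde W_k\|\le\nu_k$.

**Lemma 4 (Drift toward the cone).** *Let $\alpha>1/M$. There is an absolute constant $C_0$ such that, in either model, $\nu(W)\le N^{-C_0}$ implies $\langle\nabla V(W),\nabla R(W)\rangle\le0$.*

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

By Proposition 1 and Lemma 2(d), we have $\|\nabla R\|\ge\mu(1-R)$ on the cone, for some $\mu\le1$ with $1/\mu=O^*(1)$. Put $\epsilon_1=N^{-C_1}$ and $\nu_0=N^{-C_2}$. We take the absolute constants $C_1$, $C_2\ge C_0$ and $C$ sufficiently large, in that order. The exponents hidden in $O^*$ do not depend on them.

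**The iterates remain near the cone.** Let $\tau$ be the first time that $\nu(W^{(t)})>\nu_0$. The gradient of $V$ is $O^*(1)$-Lipschitz. By (3) and Lemma 4, each update made at a time $t<\tau$ raises $V$ by at most $O^*(\eta^2)$ in conditional expectation. Conditions (i) and (iii) therefore give

$$
\mathbb E\,V(W^{(T\wedge\tau)})=O^*(N^{-C}).
$$

Since $\nu^2\le KM^2V$, Markov's inequality yields

$$
\Pr(\tau\le T)\le KM^2\nu_0^{-2}\,O^*(N^{-C})\le\epsilon/2 .
$$

**The reward increases.** If $\nu(W)\le\nu_0$, comparison with $\widetilde W$ through (3) gives

$$
\|\nabla R(W)\|\ge\mu(1-R(W))-O^*(\nu_0)\ge\mu(1-R(W)-\epsilon_1).
$$

Hence $\|\nabla R\|^2\ge\mu^2\big((1-R)^2/2-\epsilon_1^2\big)$. Again by (3),

$$
\mathbb E[R(W^{(t+1)})\mid W^{(t)}]\ge R(W^{(t)})+\eta\|\nabla R(W^{(t)})\|^2-3K^4\eta^2 .
$$

Conditions (ii) and (iii) imply $\eta\le N^{-2C}$, so $3K^4\eta\le\mu^2\epsilon_1^2$. Let $e_t=\mathbb E\big[(1-R(W^{(t)}))\mathbb 1[\tau>t]\big]$. Using $\mathbb 1[\tau>t+1]\le\mathbb 1[\tau>t]$ and Jensen's inequality, we obtain

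$$
e_{t+1}\le e_t-\eta\mu^2\big(e_t^2/2-2\epsilon_1^2\big).
$$

If $e_t\ge3\epsilon_1$, the sequence decreases by at least $2\eta\mu^2\epsilon_1^2$. Otherwise $e_{t+1}\le4\epsilon_1$. Since $e_0\le1$ and $\eta T\mu^2\epsilon_1^2\ge1$, it follows that $e_T\le4\epsilon_1$.

With probability at least $1-\epsilon$, we thus have both $\tau>T$ and $1-R(W^{(T)})\le8\epsilon_1/\epsilon$. On this event, Lemma 2(d) applied at $\widetilde W^{(T)}$ gives

$$
\operatorname{err}(W^{(T)})=O^*(\epsilon_1+\nu_0)\le\epsilon/(\kappa K).
$$

The last inequality of Lemma 2(d) then gives $R(W^{(T)})\ge1-\epsilon$. ∎

### B.2 Proof of Theorem 2

Fix $k$. Let $Z_j$ count the examples whose step-$k$ column is $(z_{k-1};j)$, and let $P_j$ be the probability of that column. For $j\ne z_k$, Chernoff's method gives

$$
\Pr(Z_j\ge Z_{z_k})\le\Big(1-\big(\sqrt{P_{z_k}}-\sqrt{P_j}\big)^2\Big)^{l_{ts}}\le e^{-l_{ts}\chi\rho^2/4}.
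$$

Here we used $P_j\le(1-\rho)P_{z_k}$ and $1-\sqrt{1-\rho}\ge\rho/2$. By a union bound, with probability at least $1-\delta$, the correct output leads by at least one matching column at every step.

Suppose that $v_{k-1}=z_{k-1}$. Up to a common normalization, a matching column has weight at least $1-\operatorname{err}(W)$. All other columns together have weight at most $l_{ts}\operatorname{err}(W)<1-\operatorname{err}(W)$. They cannot overturn the lead, so $v_k=z_k$. Induction completes the proof. ∎

### B.3 Proof of Theorem 3

**Case A.** If $\kappa=1$, the data distribution does not depend on $\gamma$. We may therefore set $\gamma=0$ in (4). Both $\lambda$ and $\lambda^\circ$ vanish at zero and are $1$-Lipschitz. On the ball $\|W\|\le1/4$, it follows that

$$
R(W)\le1/M+4^{-K},\qquad\|\nabla R(W)\|\le K4^{1-K}.
$$

The martingale $\eta\sum_{j<t}(G^{(j)}-\nabla R(W^{(j)}))$ has second moment at most $2K^2\eta^2T$ for $t\le T$. By Doob's inequality, its norm stays at most $1/8$ with probability at least $1-128K^2\eta^2T$. While the iterates are in the ball, their accumulated drift is at most $\eta TK4^{1-K}\le1/8$. By induction they stay in the ball on this event.

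**Case B.** We compare with a process whose rewards are pure noise, following the approach of Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022).

On balanced prompts, $x_k\sim s_k(\cdot\mid v_{k-1})$, and each $v_k$ is uniform and independent of the past. Given the record, the $f_k$ are independent and uniform subject to $f_k(x_k)=v_k$.

Let $\xi_k=\Pr(z_k=v_k\mid\text{record})$, so $\xi_0=1$. If $z_k\neq v_k$, then $z_k$ is uniform on the other $n$ patterns. Thus $\xi_k=\xi_{k-1}$ when $x_k=v_{k-1}$, and $\xi_k=(1-\xi_{k-1})/n$ otherwise. Each mismatch multiplies $\xi_k-1/M$ by $-1/n$. Therefore

$$
|\xi_K-1/M|\le n^{-d},\qquad d=|\{k:x_k\ne v_{k-1}\}|.
$$

The comparison process generates records in the same way but uses independent Bernoulli$(1/M)$ rewards. By label-blindness, its law is invariant under separate permutations of the keys at each step. In any fixed episode, $(x_1,\dots,x_K)$ is consequently uniform on $[M]^K$ given $(v_0,\dots,v_K)$. In this process,

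$$
\mathbb E\,n^{-d}=\Big(\frac1M+\frac nM\cdot\frac1n\Big)^K=\Big(\frac2M\Big)^K .
$$

Couple the two processes so that they agree until their rewards first differ, using a maximal coupling of the rewards. The first difference occurs in any given episode with probability at most $(2/M)^K$. The claim follows because $\mathbb E R(W^{(T)})$ is the expected reward of episode $T+1$. ∎

### B.4 Proof of Theorem 4

**Reduction to one variable.** The reward is invariant under simultaneous permutations of rows and columns, and under adding a constant to any column. The flow from zero therefore has the form $W=\beta(I-\mathbf 1\mathbf 1^\top/M)$. Regard $R$ as a function of $w=e^\beta$. Since $\|I-\mathbf 1\mathbf 1^\top/M\|^2=n$,

$$
\dot w=\frac{w^2R'(w)}n,\qquad w(0)=1,\qquad\operatorname{err}(W)=\frac n{w+n}.\tag{5}
$$

Fix $w\ge1$, the frequencies $a$ and the query, and write $l=l_{tr}$. If $a_*=0$, both the reward and the integrand of $\Gamma$ vanish. Assume $a_*>0$.

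On the chains with $a_j>0$, put $d_j=1+(w-1)a_j\in[w/l,w]$. The rollout moves between these chains with the kernel $S$ given by

$$
I-S=\operatorname{diag}(d)^{-1}(I-\mathbf 1a^\top).
$$

This kernel is reversible for $\pi_j=a_jd_j/Z$, where $Z=\sum_ja_jd_j$. In $L^2(\pi)$,

$$
\langle g,Sg\rangle=\frac{(w-1)\sum_ja_j^2g_j^2+(a^\top g)^2}{Z}\ge0,\qquad\langle g,(I-S)g\rangle=\frac{\operatorname{Var}_a(g)}Z .
$$

Moreover, $Z\operatorname{Var}_\pi(g)=\min_c\sum_ja_jd_j(g_j-c)^2$ lies between $(w/l)\operatorname{Var}_a(g)$ and $w\operatorname{Var}_a(g)$. On functions of mean zero, the spectrum of $I-S$ is therefore contained in $[1/w,\min\{1,l/w\}]$.

**The derivative of the reward.** Direct differentiation gives

$$
wS'=(I-E)(I-S),\qquad E=\operatorname{diag}\big((1-a_j)/d_j\big),\qquad\|E\|_{op}\le l/w .
$$

Decompose the unit vector $\mathbf 1_{\{*\}}/\sqrt{\pi_*}$ as $\sqrt{\pi_*}\,\mathbf 1+\phi$ with $\phi\perp\mathbf 1$. The conditional reward is $R_*=S^K(*,*)$. Apply the product rule, and telescope the terms involving $\mathbf 1$. This gives

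$$
\begin{aligned}
wR_*'={}&w\pi_*'+\sqrt{\pi_*}\langle E\mathbf 1,S^K\phi\rangle+K\langle\phi,(I-S)S^{K-1}\phi\rangle\\
&-\sum_{k=0}^{K-1}\langle S^k\phi,E(I-S)S^{K-1-k}\phi\rangle ,
\end{aligned}\tag{6}
$$

where we used $w\pi_*'=-\sqrt{\pi_*}\langle E\mathbf 1,\phi\rangle$.

Let $\omega=\langle\phi,S^{K-1}\phi\rangle$. We have $\|S^k\phi\|\le(1-1/w)^k$ for all $k$, and $\|S^k\phi\|\le\sqrt\omega$ for $k\ge(K-1)/2$. The second term of (6) has magnitude at most $l\sqrt\omega/w$. The third lies in $[K\omega/w,K\omega]$. In each summand of the last term, one of the two exponents is at least $(K-1)/2$, so the sum has magnitude at most $(l/w)^2\cdot2w\sqrt\omega$. Hence

$$
w^2R_*'\ge w^2\pi_*'+K\omega-3l^2\sqrt\omega\ge w^2\pi_*'-\frac{9l^4}{4K}.
$$

Also, $\pi_*'=a_*(a_*-\|a\|^2)/Z^2$, so $\mathbb E[w^2\pi_*']=\Gamma(w)$.

**Case A.** We obtain $w^2R'(w)\ge\Gamma_0/2$ for every $w\ge1$. By (5), $w(t)\ge1+\Gamma_0t/(2n)$, which gives the stated error bound.

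**Case B.** Choose $w_0\ge1$ with $\Gamma(w_0)<0$. At $w_0$ we have $\omega\le(1-1/w_0)^{K-1}$. The last three terms of (6) thus tend to zero, uniformly over prompts, as $K\to\infty$. For large $K$ we get $R'(w_0)<0$. The flow (5) never exceeds $w_0$, so its attention error is at least $n/(w_0+n)$.

**Situations (a) and (b).** Let $Q_j=\Pr(x_{query}=j\mid a)$. Then

$$
\mathbb E\big[a_*(a_*-\|a\|^2)\mid a\big]=\tfrac12\sum_{i,j}a_ia_j(Q_i-Q_j)(a_i-a_j).\tag{7}
$$

Since $w/Z\ge1$, it suffices to show that (7) is always nonnegative and is positive with positive probability. In (a), this follows from $Q=a$.

In (b), let $\mathcal D$ be the randomly renamed distribution and let $L_j=la_j$. If $L_i\ge L_j$, Bayes' rule and symmetry in $i,j$ show that $Q_i-Q_j$ is a positive multiple of

$$
\mathbb E\Big[(\mathcal D_i-\mathcal D_j)\big(\mathcal D_i^{L_i-L_j}-\mathcal D_j^{L_i-L_j}\big)(\mathcal D_i\mathcal D_j)^{L_j}\prod_{g\ne i,j}\mathcal D_g^{L_g}\Big]\ge0 .
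$$

This is strictly positive for the counts $(L_i,L_j)=(l-1,1)$, which occur with positive probability. ∎

### B.5 Proof of Proposition 1

By Lemma 2(a) and (c), the last two terms in (4) are nondecreasing along every $\partial_{k,q,x}$. Therefore

$$
\partial_{k,q,x}R\ge\gamma\Lambda_k\,\partial_{k,q,x}m_k .\tag{8}
$$

By Lemma 2(d), it suffices to prove

$$
\|\nabla R\|\ge\frac{\gamma b\,(1-m_K)}{10^4K^8\kappa^9M^4}.\tag{9}
$$

**Untied model.** For $k\ge1$, let $h_k$ be the quantity $h$ of Lemma 3 at step $k$. Part (a) of that lemma gives $\sum_{k=1}^Kh_k\ge1-m_K$. Since $h_0\le1/K$, some $k$ satisfies $h_k\ge h_0(1-m_K)$. Take the last such $k$.

Every later step has $h_j\le h_0$, so Lemma 3(b) telescopes:

$$
\Lambda_k\ge\Big(1-\frac1{2K}\Big)^Ke^{-1/2}\Big(\frac{\Phi(m_K)}{\Phi(m_k)}\Big)^6\ge\frac14\Big(\frac{\psi_0}b\Big)^6=\frac1{256(K\kappa)^6}.
$$

Some pair $(q,x)$ has $\partial_{k,q,x}m_k\ge h_k/M^2$. By (8),

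$$
\sqrt2\,\|\nabla R\|\ge\gamma\Lambda_kh_0(1-m_K)/M^2 .
$$

Substituting $h_0=b/(24K^2\kappa^3M^2)$ and using $256\cdot24\sqrt2<10^4$ proves (9).

**Tied model.** Here $m_{k-1}-m_k=\lambda^{k-1}p$. Sum (8) over $k,q,x$ and apply Lemma 3(a), keeping the term $bmp^2$ only for $k=K$. We obtain

$$
\sqrt2M^2\|\nabla R\|\ge\gamma\big(K\lambda^{K-1}p+bp^2/M\big).
$$

If $1-\lambda\le1/(2K)$, the first term in parentheses is at least $Kp/2\ge(1-m_K)/2$. Otherwise, Lemma 2(b) gives $p\ge1/(4K\kappa^2)$, and the second term is at least $b/(16K^2\kappa^4M)$. Both cases imply (9). ∎

## C Proof of Lemmas

### C.1 Proof of Lemma 1

Give the frequent chain the number $1$, and number the other chains in uniformly random order. Let $\sigma_k(j)$ be the pattern of chain $j$ after $k$ steps. Since $\sigma_k=f_k\circ\sigma_{k-1}$, the permutations $\sigma_0,\dots,\sigma_K$ are independent and uniform.

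Put $J_k=\sigma_k^{-1}(v_k)$. The reward is $\mathbb 1[J_K=J_0]$. The index $J_0$ is independent of the permutations, with law $\gamma\delta_1+(1-\gamma)\operatorname{Unif}[M]$.

Given the permutations, $(J_k)$ is a Markov chain whose $k$th kernel depends only on $\sigma_{k-1}$. Let $S_k$ be the expectation of this kernel. Independence gives

$$
R=\gamma\,(S_1\cdots S_K)(1,1)+\frac{1-\gamma}M\operatorname{tr}(S_1\cdots S_K).
$$

Suppose that the current pattern is $q$ and the frequent chain has key $x$, where $x=q$ is allowed. Key $y$ is then selected with probability $\kappa^{\mathbb 1[y=x]}s_y/D_x$. Consequently,

$$
S_k(1,1)=1-p_k,\qquad S_k(2,1)=r_k,\qquad S_k(2,2)-S_k(2,3)=\lambda_k^\circ .
$$

The matrix $S_k$ is invariant under permuting chains $2,\dots,M$, so $(S_1\cdots S_k)(1,1)=m_k$. On functions that are constant on $\{2,\dots,M\}$, it acts as a $2\times2$ stochastic matrix with determinant $\lambda_k$. On the $(M-2)$-dimensional space of functions that vanish at $1$ and sum to zero, it acts as multiplication by $\lambda_k^\circ$. The trace is therefore $1+\Lambda_0+(M-2)\Lambda_0^\circ$, which proves (4).

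Finally, every entry of $S_k$ is an average of softmax coordinates. Such a coordinate has gradient norm at most $\sqrt2/4$ and a Hessian bounded by an absolute constant. Each of $1-p,r,\lambda,\lambda^\circ$ is an entry or a difference of two entries. ∎

### C.2 Proof of Lemma 2

(a) On $\mathcal C$, all differences $s_q-s_x$ are nonnegative. Hence

$$
\lambda^\circ\ge\kappa^{-1}\mathbb E(s_q-s_x)\ge\lambda/\kappa^2\ge0 .
$$

Symmetrizing in $x,y$ gives

$$
\lambda^\circ-\mathbb E\frac{s_q-s_x}{D_x}=\frac12\,\mathbb E\Big[(s_x-s_y)\Big(\frac1{D_x}-\frac1{D_y}\Big)\Big]\le0 .
$$

Since $\kappa/D_q\ge1$, it follows that $\lambda^\circ\le\lambda$.

(b) Fix $q$, and put $e=1-s_q$, $p^{(q)}=e/D_q$ and $\vartheta^{(q)}=\sum_{x\ne q}s_x/D_x$. The averages of $p^{(q)}$ and $\vartheta^{(q)}$ over $q$ are $p$ and $\vartheta$. The inequality $D_x\le D_q$ gives $\vartheta\ge p$.

From $D_q=\kappa-be$ we get $e=\kappa p^{(q)}/(1+bp^{(q)})$. Concavity of $s\mapsto s/(1+bs)$ yields

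$$
\vartheta^{(q)}\le\frac e{1+be/n}=\frac{\kappa p^{(q)}}{1+b(1+\kappa/n)p^{(q)}}.
$$

The right side is concave in $p^{(q)}$, so the same inequality holds for the averages. It rearranges to $\vartheta+bp(\vartheta+r)\le\kappa p$. Using $\vartheta+r\ge p+r=1-\lambda$ gives $\vartheta\le(1+b\lambda)p$. The two consequences follow from $\kappa/n\le r/p\le\kappa^2/n$.

(c) We have $\lambda=\mathbb E[\kappa s_q/D_q-\kappa s_x/D_x]$, and $s/(1+bs)$ is increasing. Moving mass to $s_q$ therefore increases $\lambda$. In the formula for $\lambda^\circ$, every numerator is nonnegative and nondecreasing under this move, and every denominator is nonincreasing.

(d) The number $m_k=\lambda_km_{k-1}+(1-\lambda_k)\bar m_k$ is a convex combination, so $m_k\ge m_{\min}$ by (b) and induction. Also,

$$
1-m_K=\sum_k\Lambda_kp_k\ge\frac{\sum_k\Lambda_k(1-\lambda_k)}{2\kappa^2}=\frac{1-\Lambda_0}{2\kappa^2}\ge\frac{\max_kp_k}{2\kappa^2}\ge\frac{\operatorname{err}(W)}{2\kappa^3M}.
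$$

Equation (4) gives $1-R\ge\gamma(1-m_K)$. For arbitrary $W$, a rollout leaves its current chain in one step with probability at most $\kappa e/(1-e+\kappa e)\le\kappa\operatorname{err}(W)$. A union bound over the steps gives the last inequality. ∎

### C.3 Proof of Lemma 3

Differentiating $m'=m(1-p)+(1-m)r$ gives

$$
\partial_{q,x}m'=\frac{\kappa s_x}M\Big(\frac m{D_q^2}-\frac{1-m}{nD_x^2}\Big).\tag{10}
$$

(a) We have $\sum_{x\ne q}\kappa s_x/D_q^2=p^{(q)}(1+bp^{(q)})$ and $D_x^2\ge D_x$. Summing (10) and applying Jensen's inequality gives

$$
\sum_q\sum_{x\ne q}\partial_{q,x}m'\ge m(p+bp^2)-(1-m)r=m-m'+bmp^2 .
$$

(b) **First suppose that $1-\lambda\le1/(2K)$.** By (a), $m'\ge m-h_0$. On $[m_{\min},1]$ we have $|\Psi'|\le\kappa^2M^2$. Hence

$$
\Phi(m')\le\Phi(m)+\kappa^2M^2h_0\le\Big(1+\frac1{12K}\Big)\Phi(m).
$$

Thus $(\Phi(m')/\Phi(m))^6\le e^{1/(2K)}$, and the claim follows.

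**Now suppose that $1-\lambda>1/(2K)$.** Lemma 2(b) gives $p\ge1/(4K\kappa^2)$. Set

$$
u=\frac{\kappa p}\vartheta,\qquad\theta=\sqrt{\frac{1-m}{nm}},\qquad\text{so that}\qquad\Psi(\bar m)=u-1,\quad\Psi(m)=\kappa^2\theta^2-1 .
$$

The same lemma gives

$$
\frac\kappa u\le1+b\lambda,\qquad\text{and hence}\qquad1-\frac1u\ge\frac{b(1-\lambda)}\kappa\ge\psi_0 .\tag{11}
$$

Factor the difference of squares in (10). Since $\kappa(1/D_q+\theta/D_x)\ge1$,

$$
(\partial_{q,x}m')_+\ge\frac{ms_x}M\Big(\frac1{D_q}-\frac\theta{D_x}\Big).
$$

Summing gives $h\ge m(p-\theta\vartheta)$. Equivalently, $\kappa\theta\ge u(1-\zeta)$, where

$$
\zeta=\frac h{mp}\le4K\kappa^2Mh_0=\frac{\psi_0}{3M}\le\frac{\psi_0}8 .
$$

By (11), $u^2-1\ge\psi_0u^2$. Therefore

$$
\Psi(m)\ge u^2-1-2\zeta u^2\ge\tfrac34(u^2-1).\tag{12}
$$

Because $\Psi(m)\le b$, inequality (12) implies $(u-1)/b\le4/(3(u+1))$. Together with (11) and $u\geq1$, this yields

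$$
\lambda\ge\frac1u\Big(1-\frac{u-1}b\Big)\ge\frac{3u-1}{3u(u+1)}\ge\frac2{3(u+1)}.
$$

It follows that

$$
\frac{\Psi(\bar m)}{\Psi(m)}\le\frac4{3(u+1)}\le\min\Big\{\frac23,\,2\lambda\Big\}.
$$

Since $m'=\lambda m+(1-\lambda)\bar m$ and $\Psi$ is convex,

$$
\frac{\Psi(m')}{\Psi(m)}\le\min\Big\{\frac{2+\lambda}3,\,3\lambda\Big\}\le\lambda^{1/6}.
$$

To check the last inequality, note that $3\lambda\le\lambda^{1/6}$ on $[0,1/4]$. On $[1/4,1]$, the concave function $\lambda^{1/6}$ dominates $(2+\lambda)/3$ because it does so at both endpoints.

Finally, $m'$ lies between $m$ and $\bar m$, so $\Psi(m)\ge\Psi(m')\ge u-1\ge\psi_0$. Thus $\Phi=\Psi$ at both $m$ and $m'$, and $\lambda\ge(\Phi(m')/\Phi(m))^6$. ∎

### C.4 Proof of Lemma 4

Let $\delta_{k,q,x}=\partial/\partial W_k[q,q]-\partial/\partial W_k[x,q]$ and

$$
\Sigma=\sum_{k,q,x}\nu_{k,q,x}\,\delta_{k,q,x}R .
$$

Then $\langle\nabla V,\nabla R\rangle$ equals $-2\Sigma$ in the untied model and $-2K\Sigma$ in the tied model. We show that $\Sigma\ge0$.

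**One violated constraint.** Fix $(k,q,x)$ with $\nu_{k,q,x}>0$, and write $\delta=\delta_{k,q,x}$. At $\widetilde W$ we have $s_x=s_q\ge1/M$, so $\delta=\partial_{k,q,x}$ there. By Lemma 2(c), $\delta\lambda_k$ and $\delta\lambda_k^\circ$ are nonnegative at $\widetilde W$. By (10) and $m_{k-1}(\widetilde W)\ge m_{\min}$,

$$
\delta m_k(\widetilde W)\ge\frac b{\kappa M^2(\kappa+n)}=:2c,\qquad1/c=O^*(1).
$$

For $C_0$ large, Lemma 1 then gives, at $W$,

$$
\delta m_k\ge c,\qquad\delta\lambda_k\ge-O^*(\nu),\qquad\delta\lambda_k^\circ\ge-O^*(\nu).
$$

Every $\lambda_j$ and $\lambda_j^\circ$ lies in $[-\nu,1]$, so any product of them does too. Differentiating (4) gives

$$
\delta R=\gamma\Lambda_k\,\delta m_k+\frac{1-\gamma}M\Big[\Lambda_k\,\delta\lambda_k\prod_{j<k}\lambda_j+(M-2)\Lambda_k^\circ\,\delta\lambda_k^\circ\prod_{j<k}\lambda_j^\circ\Big].
$$

We obtain two bounds:

$$
|\delta R|=O^*(|\Lambda_k|+|\Lambda_k^\circ|),\tag{13}
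$$

$$
0\le\Lambda_k^\circ\le3\Lambda_k\quad\Longrightarrow\quad\delta R\ge\Lambda_k\big(\gamma c-O^*(\nu)\big)\ge\gamma c\Lambda_k/2 .\tag{14}
$$

**Steps that can reverse the drift.** Call step $j$ *regular* if $0\le\lambda_j^\circ\le(1+1/K)\lambda_j$. We claim that an irregular step satisfies

$$
|\lambda_j|+|\lambda_j^\circ|=O^*(\nu_j).\tag{15}
$$

Let $\widetilde\lambda,\widetilde\lambda^\circ$ be the values at $\widetilde W_j$. They are within $\nu_j$ of $\lambda_j,\lambda_j^\circ$, and they satisfy Lemma 2(a). If $\lambda_j^\circ<0$, then $\widetilde\lambda^\circ\le\nu_j$ and $\widetilde\lambda\le\kappa^2\nu_j$. If $\lambda_j^\circ>(1+1/K)\lambda_j$, then

$$
\widetilde\lambda+\nu_j>(1+1/K)(\widetilde\lambda-\nu_j),
$$

so $0\le\widetilde\lambda^\circ\le\widetilde\lambda\le(2K+1)\nu_j$. This proves (15).

**Summation.** If all steps are regular, (14) applies at every step and $\Sigma\ge0$. Otherwise, let $j$ be the last irregular step. Then (14) applies for all $k\ge j$. These steps contribute at least $\gamma c\Lambda_j\nu_j/2$ to $\Sigma$, and $\Lambda_j\ge0$.

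For $k<j$, inequality (15) gives $|\Lambda_k|+|\Lambda_k^\circ|=O^*(\nu_j\Lambda_j)$. By (13), the total contribution of these steps has magnitude $O^*(\nu\,\nu_j\Lambda_j)$. Hence

$$
\Sigma\ge\nu_j\Lambda_j\big(\gamma c/2-O^*(\nu)\big)\ge0
$$

when $C_0$ is sufficiently large. ∎
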